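# The Sharp Loss of Coefficient Tests for Contractivity in the Collage Method and Application to Unconditional Bases of Lipschitz Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the collage method for differential equations, the vector field is expanded in a basis, and contractivity is certified by bounding its Lipschitz constant through the absolute values of the coefficients. We determine how good such a test can be when the coefficients depend linearly on the field and reproduce it with a small relative uniform error $\varepsilon$. On the Euclidean cube of dimension $d\ge2$, the best test, over all finite families of functions, overestimates the Lipschitz constant in the worst case by a factor of order $\sqrt d\,\log(1/\varepsilon)$. For the $\ell_1$ distance the order is $d\log(1/\varepsilon)$. The implied constants are absolute. As an application, we show that for $d\ge2$ the unconditional basis constant of the Lipschitz space of the grid $\{0,\dots,N\}^d$ has order $d\log(N+1)$.

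**Keywords:** Collage Theorem, inverse problems, Lipschitz constants, unconditional bases, transportation cost.

## 1 Contractivity Tests for Inverse Problems

The Collage Theorem [1] bounds the distance from a target $x$ to the fixed point of a contraction $T$ in terms of the distance from $x$ to $Tx$. Kunze and La Torre [10] apply it to the Picard operator of $\dot x=f_a(t,x)$, where

$$f_a=\sum_{i=1}^n a_i\varphi_i .$$

On a time interval of radius $\delta$, the contraction factor is at most $\delta\,\mathrm{Lip}(f_a)$, where $\mathrm{Lip}$ denotes the Lipschitz constant in $x$. Their admissible parameters are selected by the following estimate.

**Theorem 1.** *[2,10] If $\mathrm{Lip}(\varphi_i)\le K_i$ for all $i$, then $\mathrm{Lip}(f_a)\le\|K\|_2\|a\|_2$.*

We ask how far Theorem 1 can be improved by changing both the functions $\varphi_i$ and the estimate, as long as the estimate uses only $|a_1|,\dots,|a_n|$. We work with scalar functions on a metric space $(X,\varrho)$ and return to vector fields in Example 2. An estimate of this kind must cover every choice of signs, so the best one is

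$$U(a)=\max_{\pm}\mathrm{Lip}\Big(\sum_i\pm a_i\varphi_i\Big)=\sup_{x\ne y}\sum_i|a_i|\frac{|\varphi_i(x)-\varphi_i(y)|}{\varrho(x,y)}. \tag{1}$$

A *linear expansion* on $X$ consists of finitely many Lipschitz functions $\varphi_i$ and linear functionals $a_i$. We write $Sf=\sum_i a_i(f)\varphi_i$. Its *error* and its *loss* are the least numbers $\eta$ and $\Lambda$ such that

$$\|f-Sf\|_\infty\le\eta\,\mathrm{Lip}(f),\qquad U(a(f))\le\Lambda\,\mathrm{Lip}(f) \tag{2}$$

for all Lipschitz $f$. Truncated basis expansions, least-squares projections, interpolation and redundant frames all have this form. The loss is the factor by which the certified time interval may have to shrink.

**Theorem 2.** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Let $d\ge2$, $1\le p\le2$ and $0<\varepsilon\le\varepsilon_0$. Give $\Omega=[0,1]^d$ the $\ell_p$ distance, for which its diameter is $d^{1/p}$.*

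*(a) Every linear expansion on $\Omega$ with error at most $\varepsilon d^{1/p}$ has loss at least $c\,d^{1/p}\log(1/\varepsilon)$, whatever the number of its functions.*

*(b) Some linear expansion with error at most $\varepsilon d^{1/p}$ has loss at most $C\,d^{1/p}\log(1/\varepsilon)$.*

The qualitative obstruction behind (a) is classical. Following Kislyakov [8], it was shown that spaces of continuously differentiable functions of several variables have no local unconditional structure [9,11] in the sense of Gordon and Lewis [7].

The closest quantitative results concern the distortion of the dual space, the transportation cost space of a grid of side $N$, in $L_1$. Naor and Schechtman [14] proved a lower bound of order $\sqrt{\log N}$ in the plane. Gartland and Ostrovskii [5] raised it to $\log N$, and Gartland, Ostrovskii, Rabani and Young [6] obtained $d\log N$. These results concern one particular norm on the coefficients, whereas (1) accounts for every norm that ignores signs. We know of no earlier sharp bound for the loss, even for $d=2$.

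From these works we take the idea of testing a Sobolev inequality on indicator functions, and from [5,6] the use of many scales at once. The new ingredient is a weighted inequality in which every edge has its own random Lipschitz test function. Its different scales occupy different shells around the edge, so their Lipschitz constants do not add up.

## 2 A Weighted Sobolev Inequality on the Discrete Torus

Let $d\ge2$, let $N$ be a power of two, and let $\mathbb T=\mathbb Z_N^d$ carry its graph distance. We write $|y|=\sum_k|y_k|$, where $|y_k|$ is the cyclic distance to $0$. For an edge $e$, $|\nabla_e\varphi|$ is the absolute increment of $\varphi$ along $e$. The distance between two edges is the least distance between their endpoints. The edge boundary of a set $A$ is $\partial A$, and $g_x=g(\cdot-x)$.

The letters $c,C$ denote positive absolute constants that may change from line to line. All random functions take finitely many values.

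**Theorem 3.** *There is an absolute constant $M$ such that the following holds for $N\ge M$. There are a function $g$ on $\mathbb T$ and, for each edge $e$, a random function $f_e$ on $\mathbb T$, with*

$$g(0)\ge d\log_2(N/M),\qquad \mathrm{Lip}(g)\le C,\qquad \mathrm{Lip}(f_e)\le C,$$

*such that for every linear functional $a$ and every function $\varphi$,*

$$\Big|\sum_{x\in\mathbb T}\varphi(x)\,a(g_x)\Big|\le\frac Cd\sum_e|\nabla_e\varphi|\;\mathbb E|a(f_e)|. \tag{3}$$

We build $g$ one scale at a time. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,20]$ and $0$ on $[21,\infty)$. For a power of two $r$ with $1\le r\le N/128$, put $R=rd$ and

$$s(t)=\sqrt{1+\Big(\frac N{2r}\sin\frac{\pi t}N\Big)^2}-1,\qquad \psi(y)=d\,\chi\Big(\frac1d\sum_ks(y_k)\Big).$$

On $\mathbb Z_N$ we have $|t|/r-1\le s(t)\le2|t|/r$. Hence $\psi(y)=d$ for $|y|\le10R$, and $\psi(y)=0$ for $|y|\ge22R$. Set

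$$g^r=\psi-\psi_v,\qquad v=40r(1,\dots,1).$$

The function $g^r$ has sum zero, equals $d$ for $|y|\le10R$, and vanishes for $|y|\ge62R$.

The derivatives of $s$ of orders $m=1,2,3$ are bounded by $Cr^{-m}$. As a function of real variables, $\psi$ satisfies

$$\partial_k\psi=\chi'\,s'(y_k),\qquad \partial_j\partial_k\psi=\delta_{jk}\,\chi'\,s''(y_k)+d^{-1}\chi''\,s'(y_j)s'(y_k).$$

Let $D_k$ be the forward difference in the $k$th coordinate of the subscript $x$. Put $\gamma_{jk}=\delta_{jk}+1/d$, so that $\sum_{j,k}\gamma_{jk}=2d$. Differentiating once more and using the mean value theorem, we get

$$\begin{gathered}\mathrm{Lip}(\psi),\ \mathrm{Lip}(g^r_x)\le C/r,\qquad \mathrm{Lip}(D_kg^r_x)\le C/r^2,\\ \|D_jD_kg^r_x\|_\infty\le C\gamma_{jk}/r^2,\qquad \mathrm{Lip}(D_jD_kg^r_x)\le C\gamma_{jk}/r^3.\end{gathered} \tag{4}$$

Since $R\ge2$, the functions $D_kg^r_x$ and $D_jD_kg^r_x$ vanish at $y$ unless $9R<|y-x|<63R$.

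We identify $\mathbb T$ with $\{0,\dots,N-1\}^d$ and use its dyadic cubes. The *inner edges* of a dyadic cube $Q$ are its edges as a box, without wrap-around. For $B\subset Q$, let $\partial_QB$ be the set of inner edges with exactly one endpoint in $B$. An edge is inner to at most one dyadic cube of a given side $L$.

Call a function *localized at* $(e,r,L)$ if its increment along an edge $e'$ is zero unless

$$rd\le\mathrm{dist}(e,e')\le100\max(r,L)\,d. \tag{5}$$

The next two lemmas estimate the contribution of one scale and one cube. The first will be used when $L/r$ is bounded above, and the second when it is large.

**Lemma 1.** *Let $Q$ be a dyadic cube of side $L$, with $128<L\le N/2$, and put $t=L/r$. For each inner edge $e$ there is a random 1-Lipschitz function $F_e$, localized at $(e,r,L)$, such that for every linear functional $a$ and every $B\subset Q$ with $|B|\le(L/128)^d$,*

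$$\sum_{x\in B}|a(g^r_x)|\le\frac Cd\,(t+t^2+t^3)\sum_{e\in\partial_QB}\mathbb E|a(F_e)|.$$

**Proof.** *Step 1: isoperimetry.* Let $B'\subset B$. By the Loomis–Whitney inequality [13] and the arithmetic–geometric mean inequality, at least $d|B'|^{1-1/d}$ axis-parallel lines of $Q$ meet $B'$. At most $d|B'|/L$ of them lie entirely in $B'$. Since $|B'|^{1/d}\le L/2$, it follows that $|\partial_QB'|\ge d|B'|/L$.

Apply this to the level sets of $|u|1_B$, where $u$ is any function on $\mathbb T$. If $x_e$ denotes the endpoint of $e$ in $B$, we obtain

$$\sum_{x\in B}|u(x)|\le\frac Ld\Big(\sum_{e\in\partial_QB}|u(x_e)|+\sum_{x\in B}\sum_k|D_ku(x)|\Big).$$

We use this for $u(x)=a(g^r_x)$ and then for each $D_ku$. With $h_{x,j,k}=D_jD_kg^r_x$, the result is

$$\sum_{x\in B}|a(g^r_x)|\le\sum_{e\in\partial_QB}\Big(\frac Ld|a(g^r_{x_e})|+\frac{L^2}{d^2}\sum_k|a(D_kg^r_{x_e})|\Big)+\frac{L^2}{d^2}\sum_{x\in B}\sum_{j,k}|a(h_{x,j,k})|. \tag{6}$$

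It remains to charge the last sum to boundary edges.

*Step 2: random paths.* Split the coordinates into two sets $I^+$ and $I^-$, each of size at least $d/3$. For $x\in Q$ and each sign, define a random path $\pi^\pm(x)$ as follows. Shift each coordinate of $x$ in $I^\pm$ by $L/2$, in the direction that stays in $Q$. Choose $z$ uniformly in the dyadic cube of side $L/64$ containing the shifted point. Join $x$ to $z$ inside $Q$ by straight segments, changing the coordinates one at a time in a fixed order that begins with those in $I^\pm$.

Let $q^\pm(x,e)$ be the probability that this path uses $e$. Then

$$\sum_{e\in\partial_QB}q^\pm(x,e)\ge\frac12\quad(x\in B),\qquad\sum_{x\in Q}q^\pm(x,e)\le L. \tag{7}$$

The first inequality holds because $z\in B$ with probability at most $2^{-d}$. For the second, take $x$ uniform in $Q$. The pairs $(x_k,z_k)$ are then independent and have uniform marginals. A path through $e$ requires $d-1$ specified variables, one from each of $d-1$ pairs, to take prescribed values. This has probability $L^{1-d}$.

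*Step 3: splitting.* Consider the 1-Lipschitz function

$$\tau_x(y)=\sum_{k\in I^+}|y_k-x_k|-\sum_{k\in I^-}|y_k-x_k|.$$

Every vertex $y$ of $\pi^\pm(x)$ satisfies $\pm\tau_x(y)\ge|y-x|/2$. This is clear while only coordinates in $I^\pm$ have moved. Afterwards these coordinates contribute at least $dL/12$ to $|y-x|$, and the others contribute at most $dL/64$.

Put

$$h^-_{x,j,k}=h_{x,j,k}\cdot\min\Big(1,\max\Big(0,\frac{\tau_x+R}{2R}\Big)\Big),\qquad h^+_{x,j,k}=h_{x,j,k}-h^-_{x,j,k}.$$

By (4), $\mathrm{Lip}(h^\pm_{x,j,k})\le C\gamma_{jk}/r^3$. The function $h^\pm_{x,j,k}$ vanishes within distance $9R$ of $x$, and also wherever $\pm\tau_x\ge R$. Each vertex $y$ of $\pi^\pm(x)$ has $|y-x|\le6R$ or $\pm\tau_x(y)\ge3R$. In both cases $h^\pm_{x,j,k}$ vanishes within distance $2R$ of $y$. Its support lies within distance $63R+Ld$ of $y$. It is therefore localized at $(e,r,L)$ whenever $q^\pm(x,e)>0$.

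*Step 4: the test function.* For an inner edge $e$, list the following functions:

- $(L/d)\,g^r_x$ and $(L/d)^2D_kg^r_x$, for both endpoints $x$ of $e$ and all $k$;
- $2(L/d)^2q^\pm(x,e)\,h^\pm_{x,j,k}$, for both signs, all $j,k$, and all $x\in Q$ with $q^\pm(x,e)>0$.

Denote the list by $(H_{e,m})_m$. It depends on neither $B$ nor $a$, and its members are localized at $(e,r,L)$. By (6) and (7),

$$\sum_{x\in B}|a(g^r_x)|\le\sum_{e\in\partial_QB}\sum_m|a(H_{e,m})|.$$

The Lipschitz estimates above and (7) give positive numbers $b_m\ge\mathrm{Lip}(H_{e,m})$ with

$$\sum_mb_m\le C\Big(\frac Ld\cdot\frac1r+\frac{L^2}{d^2}\cdot\frac d{r^2}+\frac{L^2}{d^2}\cdot\frac{Ld}{r^3}\Big)=\frac Cd(t+t^2+t^3).$$

Take $F_e=H_{e,m}/b_m$ with probability proportional to $b_m$. ∎

**Lemma 2.** *There are absolute constants $M_0,C_0$ with the following property. Let $Q$ be a dyadic cube of side $L\ge M_0r$. For each inner edge $e$ there is a random 1-Lipschitz function $F_e$, localized at $(e,r,L)$, such that for every linear functional $a$ and every $B\subset Q$ with $256^{-d}\le|B|/|Q|\le1/2$,*

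$$\Big|\sum_{x\in B}a(g^r_x)\Big|\le C_0^d\,(r/L)^{(d-1)/2}\sum_{e\in\partial_QB}\mathbb E|a(F_e)|.$$

**Proof.** *Step 1: remote edges.* Since $\sum_{t\in\mathbb Z}\exp(-|t|/r)\le3r$, a ball of radius $60R$ in $\mathbb Z_N^m$, $m\le d$, has at most $\kappa^dr^m$ points, where $\kappa=3\exp(60)$. Put $V=\kappa^dr^d$ and $M_0=(512\kappa)^2$.

Say that $x$ and $e$ are *remote* if both endpoints of $e$ are at distance at least $25R$ from $x$. Let $P=|\partial_QB|$, and let $P(x)$ count the edges of $\partial_QB$ remote from $x$. We claim that

$$P(x)\ge P_0:=512^{-d}L^{d-1}\qquad\text{for all }x\in\mathbb T. \tag{8}$$

Let $\theta=|B|/|Q|$. The Efron–Stein inequality [3] bounds the variance $\theta(1-\theta)$ of $1_B$ on $Q$ by the sum, over the $d$ directions, of its mean variance on lines. Each of these line variances is at most $1/4$. So in some direction a fraction at least $2\theta/d$ of the lines contain an edge of $\partial_QB$. This gives at least $2P_0$ lines. At most $\kappa^dr^{d-1}\le P_0$ of them come within $25R$ of $x$, which proves (8).

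*Step 2: the coefficients.* We have $\sum_{x\in B}g^r_x=\sum_xb(x)\psi_x$, where $b=1_B-1_{B+v}$. Writing $v$ as a sum of unit shifts gives

$$\sum_xb(x)^2\le40r|\partial B|\le40r(P+2dL^{d-1}).$$

Put $\beta(x)=|b(x)|/P(x)$. Then

$$\Big|\sum_{x\in B}a(g^r_x)\Big|\le\sum_{e\in\partial_QB}\ \sum_{x\text{ remote from }e}\beta(x)|a(\psi_x)|. \tag{9}$$

For any two points with $P(x)<P/2$, some edge is remote from neither, so the two points are within distance $51R$. There are thus at most $V$ such points, and

$$\sum_x\beta(x)^2\le\frac V{P_0^2}+\frac{160r(P+2dL^{d-1})}{P^2}.$$

Using $P\ge P_0$, $\beta\le1/P_0$ and $r\le L$, we conclude that

$$\zeta^2:=\max_x\beta(x)^2+\frac1{4V}\sum_x\beta(x)^2\le C^d(rL)^{1-d}. \tag{10}$$

*Step 3: the test function.* Mark the points of $Q\cup(Q+v)$ independently with probability $1/(4V)$. Let $Z$ consist of the marked points with no other marked point within distance $50R$. Let $Z_e$ be the set of points of $Z$ remote from $e$. With independent random signs $\sigma_x$, put

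$$H_e=\sum_{x\in Z_e}\sigma_x\psi_x .$$

No edge meets two of the supports, so $\mathrm{Lip}(H_e)\le C/r$. The function $H_e$ vanishes within distance $3R$ of $e$ and beyond distance $Ld+62R$, so it is localized at $(e,r,L)$. Its law depends on neither $B$ nor $a$.

Let $\mathcal G$ be the event that the sum of $\beta^2$ over the marked points is at most $2\zeta^2$. Given that $x$ is marked, $\mathcal G$ fails with probability at most $1/2$ by Markov's inequality, and $x\notin Z$ with probability at most $1/4$. Hence, for $x\in Q\cup(Q+v)$, the event $\mathcal G\cap\{x\in Z\}$ has probability at least $1/(16V)$. The Cauchy–Schwarz and Khintchine inequalities now give

$$\begin{aligned}\frac1{16V}\sum_{x\text{ remote from }e}\beta(x)|a(\psi_x)|&\le\mathbb E\Big[1_{\mathcal G}\sum_{x\in Z_e}\beta(x)|a(\psi_x)|\Big]\\&\le\sqrt2\,\zeta\;\mathbb E\Big[\Big(\sum_{x\in Z_e}a(\psi_x)^2\Big)^{1/2}\Big]\le C\zeta\,\mathbb E|a(H_e)|.\end{aligned}$$

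Take $F_e=crH_e$, with $c$ small enough to make it 1-Lipschitz. By (10), $V\zeta/r\le C^d(r/L)^{(d-1)/2}$, and (9) completes the proof. ∎

**Proof of Theorem 3.** Fix a power of two $M\ge\max(128,M_0,(2C_0)^8)$ and put

$$g=\sum_{r=1,2,4,\dots,N/M}g^r.$$

Then $g(0)\ge d\log_2(N/M)$, and $\mathrm{Lip}(g)\le C$ by (4).

For each of these $r$ and each dyadic side $L$, let $F_{e,r,L}$ be the function of Lemma 1 if $L<Mr$, and that of Lemma 2 if $L\ge Mr$. Set it to zero if the relevant lemma does not define it. With further independent signs, define

$$f_e=\sum_{r,L}\sigma_{r,L}\,w_{r,L}\,F_{e,r,L},\qquad w_{r,L}=\min(r/L,L/r)^{1/4}.$$

Fix an edge $e'$ and an integer $j$. By (5), at most $8+|j|$ terms with $L=2^jr$ have a nonzero increment along $e'$. Therefore

$$\mathrm{Lip}(f_e)\le\sum_{j\in\mathbb Z}(8+|j|)2^{-|j|/4}\le C.$$

Averaging over the single sign $\sigma_{r,L}$ also gives

$$\mathbb E|a(F_{e,r,L})|\le w_{r,L}^{-1}\,\mathbb E|a(f_e)|. \tag{11}$$

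Since $\sum_xg_x=0$, neither side of (3) changes when a constant is added to $\varphi$. By decomposing $\varphi$ into level sets and passing to complements, we may assume that $\varphi=1_A$ with $|A|\le N^d/2$.

Consider the maximal dyadic cubes in which $A$ has density at least $256^{-d}$. They are disjoint and cover $A$. Let $Q$ be one of them, of side $L$, and let $B=A\cap Q$. If $Q=\mathbb T$, all our scales satisfy $r\le L/M$. Otherwise maximality gives $1\le|B|<(L/128)^d$, so Lemma 1 applies to the scales $r>L/M$. In both cases Lemma 2 applies to the scales $r\le L/M$.

By (11), $\big|\sum_{x\in B}a(g_x)\big|$ is at most $\sum_{e\in\partial_QB}\mathbb E|a(f_e)|$ multiplied by

$$\frac Cd\sum_{t<M}(t+t^2+t^3)\max(t,1/t)^{1/4}+C_0^d\sum_{t\ge M}t^{1/4-(d-1)/2},$$

where $t$ runs over the integer powers of two. The first term is at most $C/d$. Because $d\ge2$, we have $(d-1)/2-1/4\ge d/8$. The second term is therefore at most $7C_0^dM^{-d/8}\le7\cdot2^{-d}\le7/d$.

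The sets $\partial_QB$ are disjoint subsets of $\partial A$, so summing over $Q$ proves (3). ∎

## 3 The Loss of Linear Expansions

The weighted inequality bounds the loss through a trace computation.

**Theorem 4.** *If $d\ge2$ and $N\ge M$ is a power of two, every linear expansion on $\mathbb Z_N^d$ with error at most $d$ has loss $\Lambda\ge c\,d(\log_2N-C)$.*

**Proof.** Apply (3) to each pair $(a_i,\varphi_i)$. There are $dN^d$ edges, so (1) and (2) give

$$\sum_x(Sg_x)(x)=\sum_i\sum_x\varphi_i(x)a_i(g_x)\le\frac Cd\sum_e\mathbb E\sum_i|\nabla_e\varphi_i|\,|a_i(f_e)|\le C\Lambda N^d.$$

Each term on the left is at least $g(0)-d\,\mathrm{Lip}(g)\ge d(\log_2N-C)$. ∎

To pass to other spaces, suppose that $J$ and $W$ are linear maps, from Lipschitz functions on $Y$ to Lipschitz functions on $X$ and back, with

$$WJ=I,\quad\mathrm{Lip}(Jf)\le\mathrm{Lip}(f),\quad\mathrm{Lip}(Wh)\le\lambda\,\mathrm{Lip}(h),\quad\|Wh\|_\infty\le\|h\|_\infty. \tag{12}$$

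An expansion $(\varphi_i,a_i)$ on $X$ then gives the expansion $(W\varphi_i,a_i\circ J)$ on $Y$. The error does not increase, and by (1) the loss is multiplied by at most $\lambda$.

**Proof of Theorem 2(a).** First let $p=1$. Let $N$ be the largest power of two not exceeding $1/(2\varepsilon)$, and rescale $\Omega$ to $X=[0,2N]^d$. The loss is unchanged, and the error becomes at most $d$.

Take $Y=\mathbb Z_N^d$, and let $Jf$ be the multilinear interpolant of the periodic extension of $f$. For $x\in\{0,\dots,N\}^d$ put

$$Wh(x)=\mathbb E\,h(x+N\xi),$$

where the $\xi_k\in\{0,1\}$ are independent and $\xi_k=1$ with probability $1-x_k/N$. The values at $x_k=0$ and $x_k=N$ agree, so $Wh$ is a function on $Y$. When $x_k$ increases by one, the two vectors $\xi$ can be coupled so that they differ only in coordinate $k$, and only with probability $1/N$. The expected displacement is then at most $2$.

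Thus (12) holds with $\lambda=2$. Theorem 4 gives the claim once $\varepsilon_0$ is small enough.

For general $p$, use $\|x\|_p\le\|x\|_1\le d^{1-1/p}\|x\|_p$. An expansion with error $\varepsilon d^{1/p}$ and loss $\Lambda$ for the $\ell_p$ distance has error at most $\varepsilon d$ and loss at most $d^{1-1/p}\Lambda$ for the $\ell_1$ distance. The case $p=1$ applies. ∎

The upper bound is a standard telescoping construction, in the spirit of the partitions of unity of Lee and Naor [12].

**Proof of Theorem 2(b).** For $h=2^{-j}$ and $z\in h\mathbb Z^d\cap\Omega$, put

$$\theta^j_z(x)=\prod_k\cos^2\frac{\pi(x_k-z_k)}{2h}\quad\text{if }\|x-z\|_\infty\le h,$$

and $\theta^j_z(x)=0$ otherwise. These functions form a $C^1$ partition of unity on $\Omega$. For every direction $u$, the Cauchy–Schwarz inequality gives

$$\sum_z|\partial_u\theta^j_z|\le\Big(\sum_{z:\,\theta^j_z>0}\frac{(\partial_u\theta^j_z)^2}{\theta^j_z}\Big)^{1/2}=\frac\pi h\|u\|_2\le\frac\pi h\|u\|_p.$$

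The equality holds off the grid hyperplanes, where the mixed terms cancel because the derivatives of a one-dimensional partition of unity sum to zero. The final bound extends to all points by continuity.

Let $S_jf=\sum_zf(z)\theta^j_z$, so that $\|f-S_jf\|_\infty\le hd^{1/p}\mathrm{Lip}(f)$. We expand

$$S_0f=f(0)+\sum_z(f(z)-f(0))\theta^0_z,\qquad S_jf-S_{j-1}f=\sum_{z,z'}(f(z)-f(z'))\,\theta^j_z\theta^{j-1}_{z'}.$$

A product that is not identically zero has $\|z-z'\|_p\le3hd^{1/p}$. The absolute derivatives of the products in direction $u$ sum to at most $3\pi\|u\|_p/(2h)$. Each level, including level $0$, therefore contributes at most $15d^{1/p}$ to the loss. Stop at $j=\lceil\log_2(1/\varepsilon)\rceil$. ∎

## 4 Examples

**Example 1.** The estimate of Theorem 1 loses much more than is necessary, for any functions $\varphi_i$ and any choice of coefficients. Let $\varepsilon\le1/44$. An $\ell_1$ ball of radius $8\varepsilon d$ has volume at most $(44\varepsilon)^d$. So $\Omega$ contains $m\ge(44\varepsilon)^{-d}$ points $x_j$ whose mutual $\ell_p$ distances are at least $2\rho$, where $\rho=4\varepsilon d^{1/p}$.

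Choose $y_j\in\Omega$ with $\|y_j-x_j\|_p=\rho$, and put $\lambda_j(h)=(h(x_j)-h(y_j))/\rho$. Then $|\lambda_j(\varphi_i)|\le K_i$. By averaging, there are signs $\sigma_j$ with

$$\sum_i\Big(\sum_j\sigma_j\lambda_j(\varphi_i)\Big)^2\le m\|K\|_2^2.$$

The function $f(x)=\sum_j\sigma_j\max(0,\rho-\|x-x_j\|_p)$ is 1-Lipschitz. If $\|f-f_a\|_\infty\le\varepsilon d^{1/p}$, then

$$m/2\le\sum_j\sigma_j\lambda_j(f_a)\le\sqrt m\,\|K\|_2\|a\|_2.$$

Hence Theorem 1 loses at least $\tfrac12(44\varepsilon)^{-d/2}$. Theorem 2 reduces this to the order $d^{1/p}\log(1/\varepsilon)$, and shows that linear expansions can go no further.

**Example 2.** Theorem 2 also holds for vector fields $f:\Omega\to\ell_p^d$. For (a), use fields $(f,0,\dots,0)$ and keep the first components of the $\varphi_i$. If the $\varphi_i$ depend on time, fix one time. For (b), expand each component. Changes of sign preserve the $\ell_p$ norm of a vector $f(z)-f(z')$, so the same estimate applies.

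For fixed $d\ge2$, the error may also be measured in $L^2(\Omega)$. Suppose that this error is $\eta$ and that $\Lambda\le\log(1/\eta)$. If $\mathrm{Lip}(f)\le1$, then $f-Sf$ is $(1+\Lambda)$-Lipschitz. Integrating its square near a point where its modulus is largest gives, for small $\eta$,

$$\|f-Sf\|_\infty\le C_d(1+\Lambda)\eta^{2/(d+2)}\le\eta^{1/(d+2)}.$$

Theorem 2 then yields $\Lambda\ge c_d\log(1/\eta)$. In particular, the obstruction is present for planar systems such as those in [10].

**Example 3.** Three hypotheses of the lower bound are needed.

- For $d=1$, write the piecewise linear interpolant as a constant plus ramps, one for each mesh interval. This expansion has loss $1$.
- If the coefficients may depend nonlinearly on $f$, take as the $\varphi_i$ the constant function and a fine net of the 1-Lipschitz functions vanishing at $0$. One nonconstant term suffices, and $U(a)\le\mathrm{Lip}(f)$.
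- If the test may use signs, take $p=1$ and multilinear interpolation. The largest difference quotient of neighbouring nodal values equals $\mathrm{Lip}(Sf)$, and this is at most $\mathrm{Lip}(f)$.

## 5 An Application: Unconditional Bases of Lipschitz and Transportation Cost Spaces

Let $E$ be the space of functions on $\{0,\dots,N\}^d$ that vanish at the origin, normed by the Lipschitz constant for the graph distance. Its dual $E^*$ is the transportation cost space of the grid.

The *unconditional basis constant* $\mathrm{ub}(E)$ is the infimum, over all bases of $E$, of the largest norm of an operator that changes the signs of the coordinates. The *local unconditional constant* $\mathrm{lu}(E)$ of [7] is the infimum of $\|A_1\|\|A_2\|$ over all factorizations $I_E=A_2A_1$ through finite-dimensional spaces with a 1-unconditional basis. The dimension of these spaces is unrestricted. Both constants are the same for $E$ and $E^*$, and $1\le\mathrm{lu}(E)\le\mathrm{ub}(E)$.

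**Theorem 5.** *For all $d\ge2$ and $N\ge1$,*

$$c\,d\log(N+1)\le\mathrm{lu}(E)\le\mathrm{ub}(E)\le C\,d\log(N+1).$$

**Proof.** A factorization applied to $f-f(0)$, together with the constant term $f(0)$, gives a linear expansion with error $0$ and loss at most $\|A_1\|\|A_2\|$. It suffices to bound this loss from below.

Let $N_0$ be a large absolute integer, and suppose first that $N\ge N_0$. Choose a power of two $N'\in(N/4,N/2]$. Truncating the coordinates is a 1-Lipschitz retraction onto $\{0,\dots,2N'\}^d$. Such a retraction gives (12) with $\lambda=1$, with composition as $J$ and restriction as $W$. The maps in the proof of Theorem 2(a), restricted to integer points, then pass to $\mathbb Z_{N'}^d$. Theorem 4 gives the lower bound.

Now let $N<N_0$. If $d<2N_0$, the bound $\mathrm{lu}(E)\ge1$ suffices. Otherwise retract onto $\{0,1\}^d$, and choose $d'=\lfloor d/N_0\rfloor\ge2$ disjoint blocks of $N_0$ coordinates. The block sums define a 1-Lipschitz map onto $\{0,\dots,N_0\}^{d'}$, and unary coding is an isometric right inverse. So (12) holds with $\lambda=1$, and the previous case gives a loss of at least $cd$.

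For the upper bound we use the hierarchical basis that goes back to Faber [4]. For $0\le j\le\lceil\log_2N\rceil$, put

$$h_j=N/2^j,\qquad G_j=\{\lfloor ih_j\rfloor:0\le i\le2^j\}.$$

These sets are nested, the last is $\{0,\dots,N\}$, and consecutive points of $G_j$ are between $h_j/2$ and $2h_j$ apart. Let $I_j$ be multilinear interpolation on $G_j^d$, and let $I_{-1}=0$.

The hat functions at the new nodes of each level, the origin excluded, form a basis of $E$. The coefficients at level $j$ are values of $f-I_{j-1}f$, so their moduli are at most $4dh_j\,\mathrm{Lip}(f)$. Along any edge, the absolute increments of the hat functions of level $j$ sum to at most $4/h_j$. By (1), $\mathrm{ub}(E)\le16d(1+\lceil\log_2N\rceil)$. ∎
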